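# Bounding probabilities of multivariate failure sets by triangular max-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of an extreme failure set can be approximated by decomposing the tail pairwise dependence matrix (TPDM) one variable at a time and using the resulting triangular max-linear model. We ask by how much this model can underestimate the failure probability of another random vector with the same TPDM. In dimension $d$, a factor of order $d$ can be lost, even by the best exact triangular decomposition. However, if every elimination order is exact, at most a factor $2(1+\log d)^2$ is lost. This holds simultaneously for all orders and all failure sets whose complement is a convex lower set on the unit Fréchet scale. The proof extends the Rademacher–Menshov inequality to arbitrary symmetric inverse M-matrices. For a general TPDM and the event that some component exceeds its threshold, a pivoting rule limits the loss to $2+\log d$. Both orders are sharp. If a single model with a general TPDM must serve all thresholds, the optimal factor is $\sqrt d$, up to a logarithm.

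## 1 Introduction

Risk assessment often requires the probability that a heavy-tailed vector $X$ enters a remote region $C$, for instance that the wind speed exceeds an alarm level at one of $d$ stations. When $d$ is large, the data may support only pairwise summaries of tail dependence, and the remaining structure is supplied by a model. One would then like to know how much risk the model can hide.

One such summary is the *tail pairwise dependence matrix* (TPDM) of Larsson and Resnick (2012) and Cooley and Thibaud (2019). Kiriliouk and Zhou (2022) extend it to any tail index and decompose it by eliminating the variables in a chosen order, called a *path*. The output is a triangular max-linear model. It reproduces the TPDM if the path is *exact*, and inflates the diagonal otherwise. They argue that inflation is conservative by exhibiting a vector that has the inflated TPDM and dominates $X$. That vector is built from $X$ itself, however, and is in general not the output of the algorithm. The question of how conservative the triangular model is therefore remains.

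Cooley and Thibaud (2019) and Kiriliouk and Zhou (2022) compare models with a common TPDM numerically. Yuen, Stoev and Cooley (2020) obtain sharp bounds on extreme Value-at-Risk when extremal coefficients are prescribed instead. If non-negativity is ignored, maximizing an exceedance probability for a given TPDM is the semidefinite program of pure-state discrimination (Yuen, Kennedy and Lax, 1975; Mochon, 2006), where Gram–Schmidt constructions have been used to study error exponents (Nussbaum and Szkoła, 2011). We know of no comparison between the triangular model and the worst case that improves on the trivial factor $d$, apart from cases covered by the inequality of Rademacher (1922) and Menshov (1923) and its variants for partial sums.

In this paper, we determine the order of the loss. Our main result concerns TPDMs for which every path is exact. Every triangular model is then within a factor $O(\log^2 d)$ of the worst case, for a large class of regions at once. For exceedance regions, two paths differ by a factor $O(\log d)$. For a general TPDM, a path adapted to the thresholds is within $O(\log d)$ of the worst case. One Brown–Resnick TPDM attains all three orders. By contrast, searching for an exact path gives no protection: all exact paths can be wrong by a factor of order $d$.

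The paper is organized as follows. Section 2 introduces the failure regions and the algorithm. Section 3 presents the logarithmic bounds and their sharpness. Section 4 shows what happens without their assumptions, and Section 5 concludes. All proofs are in the supplement.

## 2 Failure regions and triangular decompositions

Powers of vectors and inequalities between vectors or matrices are taken entrywise. We write $A\le_L B$ if $B-A$ is positive semi-definite, and we put
$$h_d=1+\tfrac12+\dots+\tfrac1d\le 1+\log d.$$

### 2.1 The TPDM and the probability of a failure region

Let $X$ be regularly varying on $[0,\infty)^d$ with tail index $\alpha>0$, so that $t^\alpha\,\mathbb P[X/t\in\cdot\,]$ converges vaguely to an exponent measure $\nu_X$. Let $H_X$ be the angular measure, $m$ its mass, and $W\sim H_X/m$. Set $U=\sqrt m\,W^{\alpha/2}$. The TPDM of $X$ is
$$\Sigma=(\sigma_{jk})=\mathbb E[UU^T],$$
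and we write $X\sim\Sigma$. We assume that $\sigma_{jj}>0$ for all $j$.

For a continuous function $N\ge0$ that is homogeneous of degree one, let $C_N=\{y:N(y^\alpha)>1\}$. Integrating out the radius gives
$$\lim_{t\to\infty}t^\alpha\,\mathbb P[X\in tC_N]=\nu_X(C_N)=\mathbb E\,N(U^2). \tag{1}$$
We say that $C_N$ is of *convex type* if
$$N(z)=\max_{v\in K}v^Tz$$
for a compact set $K\subset[0,\infty)^d$ containing a non-zero vector. After transformation to tail index one, the safe outcomes then form a convex lower set. The main example is the exceedance region
$$C_{(\max)}(x)=\{y:y_j>x_j\text{ for some }j\},\qquad x\in(0,\infty)^d.$$
Aggregate damage regions $\{y:\sum_jv_jy_j^\beta>1\}$ with $\beta\ge\alpha$ are also of convex type, and the class is closed under finite unions.

A non-negative matrix $A$ with columns $A_l$ defines the max-linear vector $Y_j=\max_l A_{jl}^{2/\alpha}Z_l$, where the $Z_l$ are independent Fréchet$(\alpha)$ variables. Its TPDM is $AA^T$, and its exponent measure satisfies
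$$\nu_A(C_N)=\sum_lN(A_l^2).$$
We compare this quantity with the worst case
$$\bar\nu_\Sigma(C)=\sup\{\nu_X(C):X\sim\Sigma\}.$$
For regions of convex type, (1) lies between $\max_j\sigma_{jj}N(e_j)$ and $\sum_j\sigma_{jj}N(e_j)$. Hence any two vectors with the same TPDM agree up to a factor $d$.

### 2.2 The algorithm

Fix a path $i_1\mapsto\dots\mapsto i_d$ and start from the residual matrix $S=\Sigma$. In step $l$, put $i=i_l$ and $s_l=S_{ii}$, and choose a number $p_l\ge s_l$. Column $l$ of $A$ has entry $\sqrt{p_l}$ in row $i$, entries $S_{ji}/\sqrt{p_l}$ in the other remaining rows, and zeros elsewhere. Index $i$ is then removed, and the remaining entries are updated by
$$S_{jk}\leftarrow S_{jk}-S_{ji}S_{ki}/p_l,$$
with $0/0=0$. The residuals stay positive semi-definite, and $AA^T$ equals $\Sigma$ with $p_l-s_l$ added to diagonal entry $i_l$.

Kiriliouk and Zhou (2022) take the smallest $p_l\ge s_l$ that keeps the residual non-negative. Such a value need not exist once a residual has a zero entry, so we also allow larger values. If $\Sigma$ has positive entries, all residuals can then be kept positive, and every path can be completed.

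A path is *exact* if all residuals are non-negative when $p_l=s_l$ throughout. For positive definite $\Sigma$, the output is then the Cholesky factor in the order of the path, which we denote by $L$.

A positive definite matrix is an *inverse M-matrix* if its inverse has no positive off-diagonal entry. The following lemma restates a classical fact on partial correlations; see Karlin and Rinott (1983).

**Lemma 2.1.** *A positive definite TPDM is an inverse M-matrix if and only if every path is exact.*

This class contains all non-singular exchangeable TPDMs, such as those of logistic models. It also contains the TPDMs of Brown–Resnick processes with linear variogram at distinct points of a line.

**Example 2.2.** Let $d=2$, $\sigma_{11}=\sigma_{22}=1$ and $\sigma_{12}=\sqrt3/2$. Both paths are exact and give $\nu_L(C_{(\max)}(\mathbf 1))=5/4$. The matrix $A$ with rows $(\sqrt3/2,1/2)$ and $(1/2,\sqrt3/2)$ has the same TPDM and gives $3/2$. Thus the triangular model can underestimate already in dimension two.

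## 3 Bounding the probability of a failure region

### 3.1 When every path is exact

**Theorem 3.1.** *Let $\Sigma$ be an inverse M-matrix, and let $L$ be its decomposition along any path. For every region $C$ of convex type,*
$$\nu_L(C)\le\bar\nu_\Sigma(C)\le 2h_d^2\,\nu_L(C).$$
*More generally, if $C_N$ is of convex type, every real random vector $U$ with $\mathbb E[UU^T]\le_L\Sigma$ satisfies*
$$\mathbb E\,N(U^2)\le 2h_d^2\sum_{l=1}^dN(L_l^2). \tag{2}$$

One model with $d$ factors, constructed without knowledge of the failure region, is therefore nearly the worst case for all these regions. The bound does not depend on the tail index, the strength of dependence or the condition number of $\Sigma$.

**Remark 3.2.** Take $\sigma_{jk}=\sum_{l\le\min(j,k)}c_l^2$ with $c_l>0$, the path $1\mapsto\dots\mapsto d$, and $N(z)=\max_jz_j$. For orthonormal $\xi_1,\dots,\xi_d$, inequality (2) reads
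$$\mathbb E\max_j\Big(\sum_{l\le j}c_l\xi_l\Big)^2\le2h_d^2\sum_lc_l^2 .$$
Up to the constant, this is the Rademacher–Menshov inequality. Here $\Sigma$ is the Green function of a walk on a line, eliminated from left to right. Theorem 3.1 allows any weighted graph, any order and any monotone norm. The usual proof splits the line into dyadic intervals. We replace these by killing rates on the graph, chosen through a fixed-point argument.

For exceedance regions, the variation between paths is of smaller order.

**Theorem 3.3.** *There is an absolute constant $c$ such that, for every inverse M-matrix, any two of its decompositions $L$ and $L'$ along paths, and every $x$,*
$$\nu_{L'}(C_{(\max)}(x))\le c\,h_d\,\nu_L(C_{(\max)}(x)).$$

In the setting of Remark 3.2, this corresponds to the logarithmic bound for greedy online Steiner trees on a line (Imase and Waxman, 1991).

### 3.2 Choosing the path for a general TPDM

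Given thresholds $x$, the *pivoted path* selects in each step a remaining index that maximizes $S_{ii}/x_i^\alpha$. This is the usual diagonal pivoting rule, applied after scaling by the thresholds.

**Theorem 3.4.** *Let $\Sigma$ be any TPDM. Along the pivoted path, for any choices $p_l\ge s_l$,*
$$\bar\nu_\Sigma(C_{(\max)}(x))\le(1+h_d)\sum_{l=1}^d\frac{p_l}{x_{i_l}^\alpha}.$$
*If the output $A$ is non-negative, the sum equals $\nu_A(C_{(\max)}(x))$. If $p_l=s_l$ for all $l$, the factor $1+h_d$ can be replaced by $h_d$.*

No search over paths is needed. The bound with factor $h_d$ is available from one pivoted Cholesky factorization, even when the factor has negative entries. For $d\le30$ we have $h_d<4$.

### 3.3 Sharpness

The next matrix is the TPDM of a Brown–Resnick process with linear variogram on an equally spaced grid.

**Proposition 3.5.** *Let $d\ge2$, $\sigma_{jk}=(1-1/d)^{|j-k|/2}$ and $C=C_{(\max)}(\mathbf 1)$. Then $\Sigma$ is an inverse M-matrix and $\bar\nu_\Sigma(C)\ge h_d^2/11$. Moreover,*

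1. *the path $1\mapsto\dots\mapsto d$ gives $\nu_L(C)<2$;*
2. *the pivoted path gives $\nu_L(C)\ge h_d/11$;*
3. *every path gives $\nu_L(C)\le1+h_d$.*

Hence the orders in Theorems 3.1, 3.3 and 3.4 are all optimal. By Statement 3, no other rule for selecting a path removes the logarithm in Theorem 3.4.

## 4 Limits of the approach

### 4.1 Exact decompositions

In Theorem 3.1, it is not enough that the chosen path is exact.

**Theorem 4.1.** *Let $n\ge2$ be a power of two, $d=2n+2$ and $C=C_{(\max)}(\mathbf 1)$. There is a positive definite TPDM with positive entries and diagonal entries in $[2,146]$ that admits an exact path, and for which*
$$\bar\nu_\Sigma(C)\ge n,\qquad\text{while}\qquad\nu_L(C)\le447\ \text{ for every exact path.}$$

Since the diagonal is bounded above and below, standardizing the margins changes only the constants. For this matrix, an exhaustive search for exact paths succeeds and loses a factor of order $d$. The pivoted path with inflation loses at most $1+h_d$.

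### 4.2 One model for all thresholds

The path in Theorem 3.4 depends on $x$. If one model must match a general TPDM and serve all thresholds, no logarithmic bound is possible, whatever its form.

**Theorem 4.2.**

1. *For every TPDM $\Sigma$ there is a max-linear vector $Y\sim\Sigma$ such that $\bar\nu_\Sigma(C_{(\max)}(x))\le\sqrt d\;\nu_Y(C_{(\max)}(x))$ for all $x$.*
2. *There is an absolute constant $c>0$ with the following property. For every $d=4^k$, $k\ge1$, there is a TPDM $\Sigma$ such that each $Y\sim\Sigma$ satisfies, for some $x$,*
$$\bar\nu_\Sigma(C_{(\max)}(x))\ge c\,\frac{\sqrt d}{\log d}\;\nu_Y(C_{(\max)}(x)).$$

### 4.3 Sums

Let $C_{(\mathrm{sum})}=\{y:y_1+\dots+y_d>1\}$. For $\alpha\le1$ this region is of convex type, and for $\alpha=2$ its measure is determined by the TPDM. For every other tail index, the conclusion of Theorem 3.1 fails by a power of $d$.

**Proposition 4.3.** *Let $\epsilon=(\alpha-1)(2-\alpha)$ if $1<\alpha<2$, and $\epsilon=\alpha/2-1$ if $\alpha>2$. For each $d$ there is an exchangeable inverse M-matrix such that, for every path,*
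$$\bar\nu_\Sigma(C_{(\mathrm{sum})})\ge\frac{d^{\epsilon}}{6\cdot2^\alpha}\,\nu_L(C_{(\mathrm{sum})}).$$

## 5 Discussion

A triangular max-linear model is conservative up to logarithmic factors in two situations: when all paths are exact and the region is of convex type, and when the path is adapted to given thresholds. Exactness of one path gives no such guarantee. When underestimating an exceedance probability is the main concern, this favours pivoting over a search for exact decompositions.

Our bounds concern the population TPDM and do not include estimation error. Their constants are not optimized; for example, $2h_d^2$ improves on the trivial factor $d$ only for $d\ge34$. We have not determined whether Theorem 3.3 extends to all regions of convex type, nor whether the logarithm in Theorem 4.2 can be removed.

## SUPPLEMENTARY MATERIAL

### S.1 Preliminaries and proof of Lemma 2.1

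We use standard facts on M-matrices (Berman and Plemmons, 1994, Chapter 6). Suppose that $M$ has non-positive off-diagonal entries, and that either $M\mathbf 1>0$ or $M$ is positive definite. Then $M=\kappa(I-P)$, where $\kappa>0$, $P\ge0$, and $P$ has spectral radius below one. So $M$ and its principal submatrices have non-negative inverses with positive diagonals, given by Neumann series.

The inverse $R=M^{-1}$ satisfies the well-known path product inequality
$$R_{li}R_{ij}\le R_{ii}R_{lj}. \tag{3}$$
Indeed, equality holds if $i\in\{l,j\}$. Otherwise $R_{lj}-R_{li}R_{ij}/R_{ii}$ is an entry of the inverse of $M$ with row and column $i$ deleted.

For positive definite $\Sigma$ and $Q=\Sigma^{-1}$, let $\Sigma^J$ denote $(Q_{JJ})^{-1}$ padded with zeros. By the Schur complement formula, this is the Cholesky residual when the set of remaining indices is $J$.

We also use the following representation, in which $F^+$ is the Moore–Penrose inverse:
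$$\mathbb E[UU^T]\le_LFF^T\quad\Longrightarrow\quad U=F\xi\ \text{ a.s., where }\ \xi=F^+U\ \text{ and }\ \mathbb E[\xi\xi^T]\le_LI. \tag{4}$$

*Proof of Lemma 2.1.* If $\Sigma$ is an inverse M-matrix, every $\Sigma^J$ is non-negative. Conversely, an exact path ending in $j,k$ gives $\Sigma^{\{j,k\}}_{jk}\ge0$, that is, $Q_{jk}\le0$. ∎

### S.2 Proof of Theorem 3.1

Label the indices so that the path is $1\mapsto\dots\mapsto d$, and put $\Theta=\sum_lN(L_l^2)>0$. The path enters the proof only through the first lemma.

**Lemma S.1.** *For every index $i$ and set $J$, we have $\sum_{l\in J}L_{il}^2\ge\Sigma^J_{ii}$.*

*Proof.* Write $Q=\kappa(I-P)$ as above. Give a walk the weight $\kappa^{-1}$ times the product of the entries of $P$ along it. By the Neumann series, $\Sigma^J_{ii}$ is the total weight of the closed walks from $i$ that stay in $J$. Hence
$$L_{il}^2=\Sigma_{ii}^{\{l,\dots,d\}}-\Sigma_{ii}^{\{l+1,\dots,d\}}$$
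is the weight of the closed walks from $i$ whose smallest vertex is $l$. A walk that stays in $J$ has its smallest vertex in $J$. ∎

The second lemma is the main step. It removes a part of $\Sigma$ of effective rank at most $2\Theta/\lambda$, leaving a remainder of size at most $\lambda$ for all $v\in K$ at once.

**Lemma S.2.** *For every $\lambda>0$ there is a symmetric matrix $G$ with $0\le_LG\le_L\Sigma$ such that*
$$\operatorname{tr}(I-GQ)\le2\Theta/\lambda \tag{5}$$
*and*
$$V^{1/2}GV^{1/2}\le_L\lambda I\qquad\text{for all }V=\operatorname{diag}(v),\ v\in K. \tag{6}$$

*Proof.* Let $\Delta=\operatorname{diag}(\Sigma\mathbf 1)$. The statement is unchanged if $\Sigma,G,L,K$ are replaced by $\Delta^{-1}\Sigma\Delta^{-1}$, $\Delta^{-1}G\Delta^{-1}$, $\Delta^{-1}L$, $\Delta^2K$. Since $\Delta Q\Delta\mathbf 1=\Sigma\mathbf 1>0$, we may assume that $Q\mathbf 1>0$.

*Step 1: killing.* For $t\in[0,1]^d$ and $T=\operatorname{diag}(t)$, define
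$$M=(I-T)Q+T,\qquad R=M^{-1},\qquad G=R(I-T).$$
The matrix $M$ has non-positive off-diagonal entries and $M\mathbf 1>0$. So $R$ is non-negative, is continuous in $t$, and satisfies (3). If all $t_j<1$, then $G=(Q+T(I-T)^{-1})^{-1}$. By continuity, $G$ is symmetric and $0\le_LG\le_L\Sigma$ for every $t$. Row and column $j$ of $G$ vanish when $t_j=1$. We also have
$$I-GQ=RT,\qquad RT\mathbf 1\le RM\mathbf 1=\mathbf 1. \tag{7}$$

*Step 2: comparison with the columns of $L$.* We claim that for all $t,i,j$,
$$G_{ii}R_{ij}\le2\sum_lL_{il}^2R_{lj}. \tag{8}$$
This is trivial if $t_i=1$. Otherwise let $g=Ge_i$, so that $g\ge0$, $g_i>0$ and $Mg=(1-t_i)e_i$. If $g_k>0$, then $t_k<1$, and row $k$ of this equation gives $(Qg)_k\le\mathbb 1\{k=i\}$.

For $0<a<g_i$, put $J=\{k:g_k>a\}$ and $f=(g-a\mathbf 1)_+$. The vector $g-f$ equals $a$ on $J$ and is at most $a$ elsewhere. Thus $(Q(g-f))_k\ge a(Q\mathbf 1)_k\ge0$ for $k\in J$. As $f$ is non-negative and supported on $J$,
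$$f^TQf\le f^TQg\le f_i.$$
Now $\Sigma^J_{ii}$ is the maximum of $2u_i-u^TQu$ over vectors $u$ supported on $J$. Taking $u=f$ and using Lemma S.1, we obtain
$$\sum_{l:\,g_l>a}L_{il}^2\ge\Sigma^J_{ii}\ge f_i=g_i-a.$$
Integration over $a\in(0,g_i)$ yields $\sum_lL_{il}^2g_l\ge g_i^2/2$. Finally, (3) gives $R_{lj}\ge R_{ij}R_{li}/R_{ii}=R_{ij}g_l/g_i$. Since $g_i=G_{ii}$, this proves (8).

*Step 3: choice of $t$.* Define the continuous functions
$$\varphi_j(t)=\frac{N\big((G_{ii}R_{ij})_{i=1,\dots,d}\big)}{R_{jj}}.$$
By Brouwer's theorem, the map sending $t$ to the projection of $t+\varphi(t)-\lambda\mathbf 1$ onto $[0,1]^d$ has a fixed point. At this point,
$$t_j>0\ \Rightarrow\ \varphi_j(t)\ge\lambda,\qquad\qquad t_j<1\ \Rightarrow\ \varphi_j(t)\le\lambda. \tag{9}$$

*Step 4: proof of (5).* The function $N$ is monotone and sublinear. By the first implication in (9), followed by (8) and (7),
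$$\lambda\operatorname{tr}(RT)\le\sum_jt_jN\big((G_{ii}R_{ij})_i\big)\le2\sum_lN(L_l^2)\sum_jR_{lj}t_j\le2\Theta .$$

*Step 5: proof of (6).* We apply Schur's test to the indices with $t_j<1$, which are those with $G_{jj}>0$. For such $j$ and $v\in K$, the second implication in (9) gives
$$\sum_iG_{ij}v_iG_{ii}=(1-t_j)\sum_iv_iG_{ii}R_{ij}\le\lambda G_{jj}.$$
For any real vector $y$,
$$2\sqrt{v_iv_j}\,y_iy_j\le v_i\frac{G_{ii}}{G_{jj}}y_j^2+v_j\frac{G_{jj}}{G_{ii}}y_i^2.$$
Multiplying by $G_{ij}=G_{ji}\ge0$ and summing gives $y^TV^{1/2}GV^{1/2}y\le\lambda\|y\|^2$. ∎

*Proof of Theorem 3.1.* The lower bound holds because $LL^T=\Sigma$, so it suffices to prove (2). We dominate $N(u^2)$ by one quadratic form, as in Pietsch's factorization of 2-summing operators.

For $k=0,\dots,d-1$, choose $G_k$ and $\lambda_k$ as follows. For $k\ge2$, let $\lambda_k=2\Theta/k$ and take $G_k$ from Lemma S.2. For $k\le1$, let $G_k=\Sigma$ and $\lambda_k=\Theta$. Then (6) holds in this case too, since $\operatorname{tr}(V\Sigma)=\sum_lv^TL_l^2\le\Theta$.

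Put $\bar G=\sum_kG_k$, which is positive definite, and $\Lambda=\sum_k\lambda_k\le2h_d\Theta$. Summing (6) gives $V^{1/2}\bar GV^{1/2}\le_L\Lambda I$, or equivalently $V\le_L\Lambda\bar G^{-1}$. Thus $N(u^2)\le\Lambda\,u^T\bar G^{-1}u$ for all $u$, and
$$\mathbb E\,N(U^2)\le\Lambda\operatorname{tr}(\Sigma\bar G^{-1})=\Lambda\sum_{i=1}^d\frac1{\beta_i},$$
where $\beta_1\le\dots\le\beta_d$ are the eigenvalues of $\sum_kB_k$, with $B_k=Q^{1/2}G_kQ^{1/2}$.

We have $0\le_LB_k\le_LI$ and $\operatorname{tr}(I-B_k)\le k$. Hence $\operatorname{tr}(\Pi B_k)\ge(r-k)_+$ for every orthogonal projection $\Pi$ of rank $r$. It follows that
$$\beta_1+\dots+\beta_r\ge1+\dots+r,\qquad r=1,\dots,d.$$
By convexity of $z\mapsto1/z$,
$$\sum_i\Big(\frac1i-\frac1{\beta_i}\Big)\ge\sum_i\frac{\beta_i-i}{\beta_i^2}.$$
The right-hand side is non-negative by summation by parts, since $\beta_i^{-2}$ is non-increasing. So $\sum_i1/\beta_i\le h_d$, and (2) follows. ∎

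### S.3 Proof of Theorem 3.3

After rescaling, $x=\mathbf 1$ and $K=\{e_1,\dots,e_d\}$. Let $\Theta=\sum_l\max_iL_{il}^2$, and now label the indices according to the path of $L'$. For $\mu\in[0,\infty)^d$, let $\Gamma=(Q+\operatorname{diag}\mu)^{-1}$, let $A$ be its Cholesky factor, and put
$$\Phi(\mu)=\sum_l\max_iA_{il}^2.$$
We must bound $\Phi(0)$.

Starting from $\mu=0$, repeat the following step: choose $j$ maximizing $\Gamma_{jj}$, call the maximum $\gamma$, and increase $\mu_j$ by $1/\gamma$. Stop as soon as $\gamma\le\Theta/d$. The values of $\gamma$ are non-increasing and start at $\max_j\sigma_{jj}\le\Theta$. On stopping, $\Phi\le\operatorname{tr}\Gamma\le\Theta$.

*The cost of a step.* Let $S=\Gamma^{\{l,\dots,d\}}$, so that $A_{il}^2=S_{il}^2/S_{ll}$ and $\partial S_{ab}/\partial\mu_j=-S_{aj}S_{jb}$. Throughout the step, $S_{ii}\le\Gamma_{ii}\le\gamma$. By (3),
$$-\frac{\partial A_{il}^2}{\partial\mu_j}\le\frac{2S_{li}S_{ij}S_{jl}}{S_{ll}}\le\frac{2S_{ii}S_{jl}^2}{S_{ll}}\le2\gamma A_{jl}^2.$$
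The last bound does not depend on $i$, and its sum over $l$ is at most $2\gamma^2$. Hence the step lowers $\Phi$ by at most $2\gamma$.

*The number of steps.* We use a determinant comparison of the kind familiar from greedy approximation (DeVore, Petrova and Wojtaszczyk, 2013). Consider $n$ consecutive steps with $\gamma\in(\lambda,2\lambda]$. Let $\Gamma$ be the matrix before them and $\Delta$ the total increment of $\operatorname{diag}\mu$, so that $\operatorname{tr}\Delta\le n/\lambda$. Each step doubles $\det(Q+\operatorname{diag}\mu)$. The eigenvalues $\theta_1\ge\dots\ge\theta_d$ of $\Delta^{1/2}\Gamma\Delta^{1/2}$ therefore satisfy
$$\sum_i\log(1+\theta_i)=n\log2,\qquad\sum_i\theta_i\le2n.$$

Apply Lemma S.2 to the path of $L$ at level $\lambda/12$. The resulting $G$ has diagonal entries at most $\lambda/12$. By (5), the number $r$ of eigenvalues of $Q^{1/2}GQ^{1/2}$ below $1/2$ is at most $48\Theta/\lambda$. Thus $\Gamma\le_L\Sigma\le_L2G+F$ for a positive semi-definite matrix $F$ of rank $r$. Weyl's inequality gives
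$$\sum_{i>r}\theta_i\le2\operatorname{tr}(\Delta G)\le n/6.$$
Since $\log(1+\theta)\le\min(\theta,\sqrt\theta)$, we obtain $n\log2\le n/6+\sqrt{2nr}$. Hence $n\le8r\le384\Theta/\lambda$.

Each dyadic range of $\gamma$ therefore contains finitely many steps, which lower $\Phi$ by at most $1536\,\Theta$ in total. At most $\lceil\log_2d\rceil$ ranges occur, so $\Phi(0)\le(1+1536\lceil\log_2d\rceil)\Theta$. ∎

### S.4 Proof of Theorem 3.4

Rescale so that $x=\mathbf 1$, and label the indices along the path. In step $l$, the pivoting rule gives $S_{jl}^2\le S_{jj}S_{ll}\le s_l^2\le p_l^2$. So $\max_jA_{jl}^2=p_l$, which proves the statement about $\nu_A$.

Put $s=\sum_ls_l$ and $\delta=\sum_l(p_l-s_l)$. Let $\tilde A$ be $A$ with its diagonal entries replaced by $\sqrt{s_l}$. For $j\ge m$, the sum $\sum_{l\ge m}\tilde A_{jl}^2$ is the residual diagonal entry of $j$ before step $m$, so it is at most $s_m$. For $j<m$ it is zero. Summing over $m$ gives
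$$\sum_ll\,\tilde A_{jl}^2\le s\qquad\text{for every }j.$$

Let $X\sim\Sigma$. Since $\Sigma\le_LAA^T$, (4) gives $U=A\xi$ with $\mathbb E\xi_l^2\le1$. By the Cauchy–Schwarz inequality and $(\sqrt{p_l}-\sqrt{s_l})^2\le p_l-s_l$,
$$\max_j|U_j|\le\Big(s\sum_l\xi_l^2/l\Big)^{1/2}+\Big(\sum_l(p_l-s_l)\xi_l^2\Big)^{1/2}.$$
Minkowski's inequality now yields
$$\mathbb E\max_jU_j^2\le\big(\sqrt{h_ds}+\sqrt\delta\big)^2\le(1+h_d)(s+\delta).$$
If $\delta=0$, the middle expression is $h_ds$. ∎

### S.5 Proof of Proposition 3.5

Let $\rho=\sqrt{1-1/d}$. The matrix $Q/d$ is tridiagonal, with off-diagonal entries $-\rho$ and diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$. So $\Sigma$ is an inverse M-matrix and $Q\mathbf 1>0$.

Raising the two end entries of the diagonal to $1+\rho^2$ shows that the $k$-th smallest eigenvalue of $Q$ is at most
$$d\Big(1+\rho^2-2\rho\cos\frac{k\pi}{d+1}\Big)\le d\Big((1-\rho)^2+\frac{k^2\pi^2}{d^2}\Big)\le\frac{11k^2}d.$$
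We use the square-root construction from state discrimination. The symmetric square root $A$ of $\Sigma$ equals $\kappa^{-1/2}(I-P)^{-1/2}$, which is non-negative by the binomial series. Hence
$$\bar\nu_\Sigma(C)\ge\sum_jA_{jj}^2\ge\frac{(\operatorname{tr}A)^2}d\ge\frac{h_d^2}{11}.$$
Statement 2 now follows from Theorem 3.4.

For $i\in J$, the column $g=\Sigma^Je_i$ is largest at $i$. Indeed, a maximum at $k\in J\setminus\{i\}$ would give $0=(Qg)_k\ge g_k(Q\mathbf 1)_k>0$. Thus $\nu_L(C)=\sum_ls_l$ for every path, with $s_1=1$.

For $l\ge2$, let $r_l$ be the distance from $i_l$ to the nearest earlier index. Eliminating only that index shows that $s_l\le1-\rho^{2r_l}\le r_l/d$. This proves Statement 1. If $k$ indices have $r_l\ge r$, then these indices and $i_1$ are pairwise at least $r$ apart, so $r\le d/k$. Hence $\sum_{l\ge2}r_l/d\le h_d$, which proves Statement 3. ∎

### S.6 Proof of Theorem 4.1

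**Lemma S.3.** *Let $b_1,\dots,b_n$ be an orthonormal basis of $\mathbb R^n$, and let $\tau\ge1$. There is a finitely supported random vector $\xi$ with $\mathbb E\xi=0$ and $\mathbb E[\xi\xi^T]=I$ such that*

1. *$2\tau+u^T\xi\ge0$ for every unit vector $u$ with $\min_ju^Tb_j\ge-\tau/\sqrt n$;*
2. *$\mathbb E\max_j(2\tau+b_j^T\xi)^2\ge n$.*

*Proof.* Let $\bar b=n^{-1/2}\sum_jb_j$, a unit vector. Let $\xi=-\bar b$ with probability $1/2$, and let $\xi=\sqrt{2n}\,b_j-(\sqrt2-1)\bar b$ with probability $1/(2n)$ for each $j$. The moments follow by expansion. For $u$ as in Statement 1, $u^T\xi\ge-\sqrt2\tau-(\sqrt2-1)\ge-2\tau$. With probability at least $1/2$, some $2\tau+b_j^T\xi$ is at least $\sqrt{2n}$. ∎

*Construction.* Take orthonormal vectors $e_0,\dots,e_n,f_1,f_2,g_1,\dots,g_n$. Let $b_1,\dots,b_n$ be a Hadamard basis of the span of $e_1,\dots,e_n$: its coordinates are $\pm n^{-1/2}$, and those of $b_1$ are positive. Let $\Sigma$ be the Gram matrix of
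$$\psi_0=2e_0,\qquad\psi_l=2e_0+e_l/n,\qquad\chi=\zeta e_0+f_1+f_2,$$
$$\phi_j=6e_0+b_j+2b_1+10f_{[j]}+g_j/\sqrt n,$$
for $l,j=1,\dots,n$. Here $[j]$ is $1$ for odd $j$ and $2$ for even $j$, and $\zeta\in(0,1)$ is chosen below. These vectors are linearly independent, have non-negative coordinates and positive inner products, and have squared lengths in $[2,146]$. Exact elimination is Gram–Schmidt orthogonalization of these vectors.

*The worst case.* Take $\xi$ from Lemma S.3 with $\tau=1$. In each vector, substitute $1$ for $e_0$, $\xi_l$ for $e_l$, and $0$ for the $f$'s and $g$'s. This gives a non-negative random vector $W$ whose $\phi_j$-component is at least $2+b_j^T\xi\ge0$. Moreover, $\Sigma=\mathbb E[WW^T]+BB^T$, where $B\ge0$ holds the $f$- and $g$-coordinates. The max-linear model with columns $\sqrt{\mathbb P[W=w]}\,w$, together with the columns of $B$, shows that $\bar\nu_\Sigma(C)\ge n$.

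*Every exact path starts with $\psi_0$.* For $\zeta=0$, each other first choice creates a negative residual entry:

- Eliminating $\phi_j$ makes the entry $(\psi_0,\chi)$ negative, since it was zero.
- Eliminating $\chi$ turns the entry $(\phi_1,\phi_2)$ into $42-50$.
- Eliminating $\psi_l$, $l\ge1$, turns the entry $(\psi_0,\phi_1)$ into $12(n^{-2}-n^{-3/2})/(4+n^{-2})$.

Fix $\zeta>0$ so small that these entries remain negative.

*It continues with all the $\psi_l$.* Eliminating $\psi_0$ and some of the $\psi_l$ deletes the corresponding $e$-coordinates. Suppose that some $\psi_l$ remains. Its residual is orthogonal to that of $\chi$, and both have positive inner product with the residual of each $\phi_j$. So no $\phi_j$ can come next. Nor can $\chi$, which would leave at most $6-50$ in the entry $(\phi_1,\phi_2)$.

*An exact path exists.* The residuals are non-negative while the $\psi$'s are eliminated. Afterwards, the residual is
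$$n^{-1}I_\phi+\omega_1w_1w_1^T+\omega_2w_2w_2^T,$$
where $I_\phi$ is the identity on the remaining $\phi$'s, the vector $w_a\ge0$ lists the $f_a$-coordinates, and $\omega_1=\omega_2=1$. Eliminating $\phi_j$ preserves this form, replacing $\omega_{[j]}$ by $\omega_{[j]}/(1+100n\omega_{[j]})>0$. Hence the path can be completed by $\phi_1,\dots,\phi_n,\chi$.

*The value of an exact path.* The first column contributes $36$ to $\nu_L(C)$, and each of the next $n$ contributes $9/n$. A later column corresponds to a Gram–Schmidt unit vector $q$ orthogonal to all the $e$'s. It contributes at most
$$200\big(\langle q,f_1\rangle^2+\langle q,f_2\rangle^2\big)+\frac2n\sum_j\langle q,g_j\rangle^2.$$
By Bessel's inequality, these contributions sum to at most $402$. The total is at most $447$. ∎

### S.7 Proof of Theorem 4.2

*Statement 1.* We maximize a volume, in the spirit of John's theorem and its use by Goemans et al. (2009). Rescale so that $\sigma_{jj}=1$. Let $\mathcal A$ be the set of vectors $((S_1)_{11},\dots,(S_d)_{dd})$, where $S_1,\dots,S_d$ are completely positive and sum to $\Sigma$. The completely positive cone is closed, so $\mathcal A$ is a compact convex subset of $[0,1]^d$. It contains every $e_j$.

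Let $a^*>0$ maximize $\prod_ja_j$ over $\mathcal A$. The first-order condition is
$$\sum_ja_j/a_j^*\le d\qquad\text{for all }a\in\mathcal A.$$
Define $Y\sim\Sigma$ by concatenating non-negative factorizations of the matrices $S_j$ that give $a^*$. With $v=x^{-\alpha}$ and $C=C_{(\max)}(x)$, we have both $\nu_Y(C)\ge\sum_jv_ja_j^*$ and $\nu_Y(C)\ge\max_jv_j$.

Given $X\sim\Sigma$, let $\hat\jmath$ be the first index maximizing $v_jU_j^2$. The matrices $\mathbb E[UU^T\mathbb 1\{\hat\jmath=j\}]$ are completely positive and define a vector $a\in\mathcal A$. Since $a_j\le1$,
$$\nu_X(C)=\sum_jv_ja_j\le\Big(\sum_j\frac{a_j}{a_j^*}\Big)^{1/2}\Big(\sum_jv_j^2a_ja_j^*\Big)^{1/2}\le\sqrt d\;\nu_Y(C).$$

*Statement 2.* We use the fact, familiar from quantum uncertainty relations, that no vector is concentrated in many random bases. Let $n=\sqrt d$ and $\tau^2=8\log n$. Take a Hadamard basis $b_1,\dots,b_n$ of $\mathbb R^n$. For $a=1,\dots,n$, set $b_{ai}=E_ab_i$, where the $E_a$ are diagonal matrices of independent uniform signs. We claim that some realization satisfies
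$$b_{ai}^Tb_{a'j}\ge-\tau/\sqrt n\qquad\text{for all }a,a',i,j, \tag{10}$$
$$\sum_a\max_i(b_{ai}^Tu)^2\le8\log(81en)\,\|u\|^2\qquad\text{for all }u. \tag{11}$$

By Hoeffding's inequality, (10) fails with probability at most $\frac12n^4e^{-\tau^2/2}=\frac12$. For (11), fix one index $i(a)$ for each $a$. The matrix $B$ with rows $b_{a,i(a)}^T$ has independent entries $\pm n^{-1/2}$. Hence $\mathbb P[w^TBu>t]\le e^{-nt^2/2}$ for unit vectors $u,w$.

The sphere has a $1/4$-net with at most $9^n$ points, and $\|B\|$ is at most twice the maximum of $w^TBu$ over pairs of net points. Take $t^2=2\log(81en)$. A union bound over these pairs and the $n^n$ choices of indices shows that (11) fails with probability at most $e^{-n}<\frac12$. This proves the claim.

Let $F$ have the $d$ rows $(2\tau,b_{ai}^T)$, and let $\Sigma=FF^T$. Fix $a$ and apply Lemma S.3 to the basis $(b_{ai})_i$. By (10), the vector $F(1,\xi^T)^T$ is non-negative, and its second moment matrix is $\Sigma$. So $\Sigma$ is a TPDM, and $\bar\nu_\Sigma(C_{(\max)}(x))\ge n$ whenever $x=1$ on block $a$.

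Now let $Y\sim\Sigma$, with associated vector $U$. By (4), $U_{ai}=2\tau\eta_0+b_{ai}^T\eta$ with $\mathbb E\eta_0^2\le1$ and $\mathbb E\|\eta\|^2\le n$. By (11),
$$\frac1n\sum_a\mathbb E\max_iU_{ai}^2\le8\tau^2+16\log(81en).$$
Choose a block $a$ whose term is at most this average. Set $x=1$ on that block, and take the other thresholds so large that they contribute at most $1$. Then $\nu_Y(C_{(\max)}(x))=O(\log n)$, as required. ∎

### S.8 Proof of Proposition 4.3

Here $N(z)=(\sum_jz_j^{1/\alpha})^\alpha$. Let $\Sigma=I+\rho\mathbf 1\mathbf 1^T$, with $\rho=d^{1-\alpha}$ if $\alpha<2$ and $\rho=d^{-\alpha/2}$ if $\alpha>2$.

The residual before step $l$ is $I+\rho_l\mathbf 1\mathbf 1^T$, where $\rho_1=\rho$ and $\rho_{l+1}=\rho_l/(1+\rho_l)$. In column $l$, the squared pivot entry is at most $2$, and the other non-zero squared entries equal $\rho_l-\rho_{l+1}\le\rho^2$. Therefore
$$\nu_L(C_{(\mathrm{sum})})\le2^\alpha\big(2d+d^\alpha\min(\rho,d\rho^2)\big)\le3\cdot2^\alpha d.$$

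If $\alpha>2$, the model with columns $e_1,\dots,e_d,\sqrt\rho\,\mathbf 1$ gives at least $\rho d^\alpha=d^{1+\epsilon}$.

If $1<\alpha<2$, let $q=\rho/(1+\rho)\ge\rho/2$ and $U_j=B_j/\sqrt{q(1-q)}$, where the $B_j$ are independent Bernoulli$(q)$ variables. This finitely supported vector defines a max-linear model with TPDM $\Sigma$. By Jensen's inequality,
$$\mathbb E\,N(U^2)\ge\frac{(qd)^\alpha}q\ge\tfrac12d^{1+\epsilon}.\qquad∎$$
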